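# Counting the Saddle Points of a Class of BCA Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consider noiseless instantaneous mixtures of $p$ real sources whose samples include the corners of their bounding box. The normalized stationary points of the geometric Bounded Component Analysis (BCA) algorithms are then the solutions of $\operatorname{sign}\{Q\}Q^T=I$, and each is known to be a perfect separator or a saddle point. We ask how many there are and how they are distributed over the values of the objective. We show that, up to permutations and sign changes, the number whose objective is at least $e^{-L}$ times the maximum is $2^{\Theta(r^2)}$, where $r=\min\{p,2L/\ln L\}$, whenever $p$ and $L$ are large. In particular, there are $2^{\Theta(p^2)}$ saddle points. It follows that the set of Auerbach bases of $\ell_1^p$ has $2^{\Theta(p^2)}$ connected components. For an infinite sequence of orders $p$, the absolute determinant also has $2^{\Theta(p^2)}$ strict local maxima on the $p\times p$ matrices with entries $\pm1$.

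**Index terms**—Bounded Component Analysis, Saddle Points, Maximal Determinant Problem, Auerbach Bases, Discrepancy

## I. INTRODUCTION

Bounded Component Analysis (BCA) separates possibly dependent sources by using the shape of their joint support [1]. The algorithms of [2] maximize the volume of an ellipsoid fitted to the separator outputs, relative to the size of a box enclosing them. Inan, Erdogan and Cruces [3] reduced the stationarity conditions of these algorithms to the single equation

$$\operatorname{sign}\{Q\}\,Q^T=I. \tag{1}$$

They proved that every solution other than a perfect separator is a saddle point. They also gave three families of solutions: signed permutations, orthogonal matrices whose nonzero entries have constant magnitude in each row, and a family with dyadic entries. They noted that this list is incomplete.

How much does the list miss? Equation (1) places $p^2$ conditions on a discrete object, and all the listed solutions are highly structured. One might therefore expect the solutions to be scarce and classifiable.

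The closest counting results that we know concern related objects. Normalized Hadamard matrices solve (1). Their number is at least $2^{\Omega(p\log p)}$ in the orders where they exist, and at most $2^{(1-c)p^2/2}$ for some $c>0$ and large $p$ [4]. The solutions without zeros correspond to strict local optima of Hadamard's maximal determinant problem, where local optima have been observed to stall numerical searches [5]. Every solution is also an Auerbach basis of $\ell_1^p$. Weber and Wojciechowski [6] proved that a normed space of dimension $p>2$ has at least $p(p-1)/2+1$ Auerbach bases up to order and signs. Maiti and Sain [7] obtained finiteness results and low-dimensional classifications for $\ell_q$ norms. We know of no earlier lower bound of the form $2^{cp^2}$ for any of these counts.

In this article we determine the logarithm of the number of solutions of (1) up to constant factors. We do so both in total and above each sufficiently low level of the objective.

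For the lower bound, we border a fixed matrix and analyze a Schur complement, as is done for large determinants in [8]. The new ingredient is a border that leaves a block of linear size almost free. Spencer's discrepancy theorem [9] then supplies many admissible blocks. For the upper bound, we combine Maurey's sampling method [10] with an approximate form of Odlyzko's bound [11] on the number of sign vectors in a subspace.

Section II states the counting problem. Section III constructs the saddle points, and Section IV counts them by level. Section V gives further consequences, and Section VI concludes. The longer proofs are in the Appendix.

*Notation:*

| Notation | Meaning |
|---|---|
| $\operatorname{sign}\{A\}$ | entrywise sign, with $\operatorname{sign}\{0\}=0$ |
| $\lVert A\rVert$, $\lVert A\rVert_F$ | spectral and Frobenius norms |
| $\lVert A\rVert_{\max}$ | largest magnitude of an entry |
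| $\otimes$, $\oplus$ | Kronecker product, block diagonal sum |
| $\mathbf 1_k$, $e_i$ | all-ones vector, coordinate vector |

## II. BOUNDED COMPONENT ANALYSIS SETUP

We use the setting of [3]. There are $p$ bounded real sources, mixed without noise or memory by a matrix of full column rank.

*Assumption (A1):* The bounding box of the source samples has positive volume, and each of its corners is a sample.

Let $Q$ be the overall $p\times p$ map from sources to separator outputs, with both scaled to unit range. Under (A1), the rows of $Q$ have unit $\ell_1$ norm. The volume ratio objective, divided by its maximum, is

$$J(Q)=|\det Q|\le1 .$$

Equality holds exactly at the signed permutation matrices, which are the perfect separators.

With the centered choice of subgradient, the stationary points of the algorithm are the solutions of (1) [3, Sec. V]. The algorithms for the other objectives of [3], namely $J_{2,1}$, $J_{2,2}$ and $J_{2,\infty}$, lead to the same normalized equation and the same relative objective values at its solutions.

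A solution is determined by its sign matrix $S$, since $Q=S^{-T}$. The stationary points therefore correspond bijectively to

$$\mathcal S_p=\{S\in\{-1,0,1\}^{p\times p}:\ \det S\neq0,\ \operatorname{sign}\{S^{-T}\}=S\},$$

and $J(Q)=1/|\det S|$. Two members of $\mathcal S_p$ are *equivalent* if they differ by permutations and sign changes of rows and columns. We study two numbers:

- $N(p,L)$ is the number of equivalence classes in $\mathcal S_p$ with $|\det S|\le e^L$, that is, with $J\ge e^{-L}$.
- $M_p$ is the number of matrices in $\mathcal S_p$ with no zero entry. We call these points *smooth*, because the objective is smooth near them.

## III. A LARGE FAMILY OF SADDLE POINTS

### A. Smooth Stationary Points

**Lemma 1:** Let $p\ge2$ and $S\in\{\pm1\}^{p\times p}$. Then $S\in\mathcal S_p$ if and only if every change of one sign strictly decreases $|\det S|$. In that case, $Q=S^{-T}$ is a nondegenerate saddle point of $J$ on the normalized matrices. Its Hessian has $p(p-1)/2$ eigenvalues of each sign.

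*Proof:* Either condition implies that $S$ is invertible. Changing the sign of $S_{ij}$ multiplies the determinant by $1-2S_{ij}Q_{ij}$. The second condition therefore says that $0<S_{ij}Q_{ij}<1$ for all $i,j$. Since $\sum_jS_{ij}Q_{ij}=1$, the upper inequalities follow from the lower ones. This proves the equivalence.

For small $Z$, row $i$ of $(I+Z)Q$ has $\ell_1$ norm $1+Z_{ii}$. The normalized matrices near $Q$ are thus parametrized by the $Z$ with zero diagonal, and for these

$$J((I+Z)Q)=J(Q)\Big(1-\sum_{i<j}Z_{ij}Z_{ji}+O(\|Z\|^3)\Big).$$

Each pair $i<j$ contributes one eigenvalue of each sign. ∎

### B. The Construction

A *tournament matrix* is a skew-symmetric matrix with all off-diagonal entries $\pm1$. A *skew Hadamard matrix* of order $n\ge2$ is a matrix $H=I+C$, where $C$ is a tournament matrix with $CC^T=(n-1)I$. It satisfies $HH^T=nI$. Such a matrix exists whenever $n-1$ is a prime congruent to 3 modulo 4 [12].

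Fix one. Let $f=2^s$ with $s\ge1$, let $t=f^2$, and put

$$F=(\mathbf 1_4\mathbf 1_4^T-2I_4)^{\otimes s},\qquad P=\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad E=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.$$

The matrix $F$ is symmetric with entries $\pm1$, and it satisfies $F^2=tI$ and $F\mathbf 1_t=f\mathbf 1_t$. Define

$$B=\mathbf 1_{2t}\otimes H,\qquad D=P\otimes F\otimes I_n+E\otimes F\otimes C .$$

For an $n\times n$ tournament matrix $K$, set

$$S(K)=\begin{bmatrix}K-I&B^T\\ B&D\end{bmatrix}. \tag{2}$$

This matrix has order $(2t+1)n$ and entries $\pm1$. The next lemma shows that linear inequalities in $K$ suffice to make it stationary.

**Lemma 2:** Suppose that

$$\|HKH^T\|_{\max}\le\beta n\qquad\text{and}\qquad \frac{\beta}{f^2}+\frac{\beta^2}{f^3}\le1 . \tag{3}$$

Then $S(K)$ is invertible and $\operatorname{sign}\{S(K)^{-T}\}=S(K)$.

*Proof:* See Appendix A.

To keep the order of $S(K)$ linear in $n$, we need many matrices $K$ satisfying (3) with a constant $\beta$. We use Spencer's theorem [9]: for all large $a$, every real $a\times a$ matrix $\Gamma$ with $\|\Gamma\|_{\max}\le1$ admits $x\in\{\pm1\}^a$ with $\|\Gamma x\|_\infty\le6\sqrt a$.

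**Lemma 3:** If $n$ is large, at least $2^{n(n-1)/4}$ tournament matrices $K$ satisfy $\|HKH^T\|_{\max}\le17n$.

*Proof:* Put $a=n(n-1)/2$, and let $x\in\{\pm1\}^a$ list the entries of $K$ above the diagonal. The matrix $HKH^T$ is skew-symmetric. Its entries above the diagonal form the vector $2\Gamma x$, where

$$\Gamma_{(u,v),(i,j)}=\tfrac12(H_{ui}H_{vj}-H_{uj}H_{vi})\in\{-1,0,1\}.$$

For each $T\subseteq\{1,\dots,a\}$, apply Spencer's theorem to $\Gamma$ with the columns outside $T$ replaced by zero. This gives a vector $x_T$, with entries $\pm1$ on $T$ and $0$ elsewhere, such that $\|\Gamma x_T\|_\infty\le6\sqrt a$.

Let $\mathcal G$ be the set of $x\in\{\pm1\}^a$ with $\|\Gamma x\|_\infty\le12\sqrt a$. Both $x_T+x_{T^c}$ and $x_T-x_{T^c}$ belong to $\mathcal G$. They agree exactly on $T$, so the pair determines $T$. Hence $|\mathcal G|^2\ge2^a$. Finally, $24\sqrt a<17n$. ∎

**Theorem 1:** If $n$ is a sufficiently large order of a skew Hadamard matrix and $p=129n$, then

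$$M_p\ge2^{n(n-1)/4}.$$

For every sufficiently large $p$, we have $M_p\le2^{0.942p^2}$.

*Proof:* Take $f=8$ and $\beta=17$. Then $2t+1=129$ and $17/64+289/512=425/512<1$. Lemmas 2 and 3 give the lower bound.

For the upper bound, let $k=\lfloor0.15p\rfloor$ and fix the last $p-k$ rows of $S$. The first $k$ rows of $Q$ lie in their orthogonal complement, which has dimension $k$. A $k$-dimensional subspace meets at most $2\sum_{j<k}\binom{p-1}{j}$ open orthants [13]. This is at most $2^{1+0.61p}$, because the binary entropy of $0.15$ is less than $0.61$. The signs of these rows of $Q$ complete $S$, so

$$\log_2M_p\le p(p-k)+k(1+0.61p)=0.9415p^2+O(p).\qquad∎$$

### C. Remarks About Theorem 1

The construction works because the upper-left block of $S(K)^{-T}$ is

$$-(\nu I+K)^{-1}=-\nu^{-1}I+\nu^{-2}K-\cdots,\qquad \nu=fn+1 .$$

This block has the signs of $K-I$ for *every* tournament matrix $K$. Condition (3) is needed only to protect the signs in the block $D$.

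By Lemma 1, Theorem 1 also counts the strict local optima of the maximal determinant problem in these orders. Replacing a whole row does not escape them. Indeed, replacing row $i$ by $x\in\{\pm1\}^p$ multiplies the determinant by $\sum_jQ_{ij}x_j$, which has magnitude at most one. Thus a row-by-row ascent, as used in [5], has $2^{\Theta(p^2)}$ possible stopping points.

## IV. STATIONARY POINTS ABOVE A GIVEN LEVEL

### A. Removing the Separated Sources

The first lemma bounds the number of unseparated sources in terms of the objective value.

**Lemma 4:** Let $S\in\mathcal S_p$ and $Q=S^{-T}$.

1. Every row and column of $Q$ has unit $\ell_1$ norm. Consequently, $\|Q\|\le1$.
2. Delete from $S$ each row and column in which $Q$ has an entry of magnitude greater than $1/2$. The remaining matrix $S'$, called the *core*, is square, of some order $k\ge0$. The matrix $S$ is equivalent to $S'\oplus I_{p-k}$, and $|\det S|\ge2^{k/2}$.

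*Proof:* The $\ell_1$ norms are the diagonal entries of $SQ^T=Q^TS=I$. The spectral norm is at most the geometric mean of the largest absolute row sum and the largest absolute column sum. This proves the first part.

If $S_{lj}\ne0$ for some $l\ne i$, then $(SQ^T)_{li}=0$ gives $|Q_{ij}|\le1-|Q_{ij}|$. An entry of magnitude greater than $1/2$ is therefore the only nonzero entry in its column. By the first part, it equals $\pm1$ and is also the only nonzero entry in its row. This gives the decomposition.

Each row of $(S')^{-T}$ has unit $\ell_1$ norm and entries of magnitude at most $1/2$. Its Euclidean norm is thus at most $2^{-1/2}$, and Hadamard's inequality finishes the proof. ∎

### B. The Count by Level

Lemma 4 alone gives $N(p,L)\le2^{O(L^2)}$. The next two lemmas allow us to gain a factor of $\ln^2L$ in the exponent. The first provides a sparse approximate inverse of $S^T$.

**Lemma 5:** For positive integers $m$ and $b$, there is a family of at most $(2m^2)^b$ matrices with the following property. For each $S\in\mathcal S_m$, with $Q=S^{-T}$, some member $A$ satisfies

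$$m\|A-Q\|_F^2+\|S^TA-I\|_F^2+\|AS^T-I\|_F^2\le\frac{3m^3}{b}. \tag{4}$$

*Proof:* Let the family consist of all averages of $b$ matrices of the form $\pm m\,e_ie_j^T$.

Given $S$, let $Z$ equal $mS_{ij}e_ie_j^T$ with probability $|Q_{ij}|/m$. These probabilities sum to one by Lemma 4, and $\mathbb EZ=Q$. Moreover,

$$\|Z\|_F^2=m^2,\qquad \|S^TZ\|_F^2\le m^3,\qquad\|ZS^T\|_F^2\le m^3 .$$

Let $A$ be the average of $b$ independent copies of $Z$. Since $S^TQ=QS^T=I$, each of the three terms in (4) has expectation at most $m^3/b$. Some outcome therefore satisfies (4). ∎

A $d$-dimensional affine subspace contains at most $3^d$ vectors with entries in $\{-1,0,1\}$, by Odlyzko's argument [11]. We need a version for vectors that are only close to the subspace.

**Lemma 6:** Suppose that every point of $\mathcal A\subseteq\{-1,0,1\}^a$ is within squared Euclidean distance $\Delta$ of a fixed affine subspace of dimension $d\ge1$. Let the integer $k>d$ and the number $\theta>0$ satisfy

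$$\theta^k\ge\left(\frac{e\Delta}{k-d}\right)^{k-d}. \tag{5}$$

Then $|\mathcal A|\le2\cdot3^k(3a+1)^{8\theta a}$.

*Proof:* See Appendix B.

We can now state the main result.

**Theorem 2:** Let $L\ge3$ and $r=\min\{p,\,2L/\ln L\}$. Then

$$\left(\frac1{258^2}-o(1)\right)r^2\ \le\ \log_2N(p,L)\ \le\ \big(\log_23+o(1)\big)\,r^2,$$

where the $o(1)$ terms tend to zero as $r\to\infty$, uniformly in $p$ and $L$.

*Proof:* See Appendix C.

### C. Remarks About Theorem 2

Taking $L$ large enough that $r=p$ shows that there are $2^{\Theta(p^2)}$ inequivalent stationary points for all large $p$. The perfect separators form a single class, and all other classes consist of saddle points by [3, Thm. 1].

Theorem 2 also locates these saddles. Above the level $e^{-p}$ there are $2^{\Theta(p^2/\log^2p)}$ classes. The count reaches $2^{\Omega(p^2)}$ exactly when the level falls to $p^{-\Omega(p)}$.

The quantity $2L/\ln L$ is asymptotically the order at which Hadamard's determinant bound equals $e^L$. Thus, up to a constant factor in the exponent, the count is already attained by points that mix about $r$ sources and separate all the others.

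## V. FURTHER CONSEQUENCES

### A. Clarke Stationary Points and Auerbach Bases

Equation (1) uses one particular subgradient. If all subgradients are allowed, a normalized invertible $Q$ is stationary when $Y=Q^{-T}$ satisfies

$$Y_{ij}=\operatorname{sign}\{Q_{ij}\}\ \text{ if }Q_{ij}\ne0,\qquad |Y_{ij}|\le1\ \text{ if }Q_{ij}=0. \tag{6}$$

These are the Clarke stationary points. Since $QY^T=I$, condition (6) is equivalent to the rows of $Y$ having unit $\ell_\infty$ norm. By definition, this says that the rows of $Q$ form an Auerbach basis of $\ell_1^p$.

**Corollary 1:** For all large $p$, the set of normalized Clarke stationary points has $2^{\Theta(p^2)}$ connected components. It has $2^{\Theta(p^2)}$ isolated points, even when these are counted up to equivalence.

*Proof:* The lower bound in Appendix C uses only matrices $S_0\oplus I$ in which $S_0$ has no zero entry. Regard such a matrix as block diagonal, with one block $S_0$ and the other blocks of order one. Let $Q$ be a Clarke stationary point close to $(S_0\oplus I)^{-T}$.

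Outside the blocks we have $|Y_{ij}|<1$, so $Q_{ij}=0$ by (6). Hence $Y$ is block diagonal as well. Inside the blocks, the signs of $Q$ are unchanged, so (6) gives $Y=S_0\oplus I$. All the constructed points are therefore isolated.

For the upper bound, consider the quadratic equations

$$QY^T=I,\quad Q_{ij}=u_{ij}^2-v_{ij}^2,\quad \sum_j(u_{ij}^2+v_{ij}^2)=1,\quad Y_{ij}^2+w_{ij}^2=1$$

in $5p^2$ real variables. The last three bound the relevant row norms by one, and the first forces equality. The projection of the solution set onto $Q$ is thus exactly the Clarke stationary set. By Milnor's bound [14], a real algebraic set defined by quadratics in $a$ variables has at most $2\cdot3^{a-1}$ components. Projection cannot increase this number. ∎

### B. Every Sign Pattern Occurs

A Hadamard matrix containing a $k\times k$ block of ones has order at least $k^2$, as a comparison of spectral norms shows. Smooth stationary points are much less restricted.

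**Corollary 2:** For $k\ge2$, every $X\in\{\pm1\}^{k\times k}$ is a submatrix of the sign matrix of a smooth stationary point of order $O(k\log^{4/3}k)$.

*Proof:* Choose a skew Hadamard order $n$ with $2k\le n=O(k)$. Choose an $n\times n$ tournament matrix $K_0$ with $X$ as an off-diagonal block. Let $K=\Lambda K_0\Lambda$, where $\Lambda=\operatorname{diag}(\lambda)$ has independent uniform signs on its diagonal.

Each entry of $HKH^T$ has the form $\lambda^TA\lambda$, where $A$ has zero diagonal and $\|A\|\le\|A\|_F\le n$. The Hanson–Wright inequality [15] gives

$$\Pr(|\lambda^TA\lambda|>\beta n)\le2e^{-c\beta}\qquad(\beta\ge1),$$

with an absolute constant $c>0$. By a union bound, some $\Lambda$ satisfies the first condition of (3) with $\beta=O(\log n)$. The second holds for a power of two $f=O(\beta^{2/3})$.

Apply Lemma 2, and multiply the first $n$ rows and columns of $S(K)$ by the signs $\lambda$. The resulting stationary sign matrix contains $X$ and has order $(2f^2+1)n$. ∎

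## VI. CONCLUSION

Under assumption (A1), the real BCA algorithms of [2] have $2^{\Theta(p^2)}$ saddle points. For large $p$ and $L$, the logarithm of the number of inequivalent ones above the level $e^{-L}$ has order $\min\{p,L/\ln L\}^2$.

Two questions remain open. The leading constants in Theorem 2 are far apart, and we have not determined the true one. Also, although Theorem 2 and Corollary 1 hold in all large orders, we have proved the lower bound for points with no zero entry only in the orders of Theorem 1.

## APPENDIX

### A. Proof of Lemma 2

We first compute the inverse. We have $P^2=2P$, $E^2=2E$, $PE=EP=0$ and $P+E=2I$. Together with $F^2=tI$ and $C^TC=(n-1)I$, these give

$$D^{-T}=\frac1{4t}\Big(P\otimes F\otimes I_n+\frac1{n-1}E\otimes F\otimes C\Big). \tag{7}$$

Since $E\mathbf 1_2=0$ and $F\mathbf 1_t=f\mathbf 1_t$, we also have

$$DB=D^TB=2fB,\qquad B^TB=2tnI. \tag{8}$$

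Put $\nu=fn+1$ and $R=(\nu I+K)^{-1}$. Because $K$ is skew-symmetric, $R$ exists and $\|R\|\le1/\nu$. Using (8) and $(K+I+fnI)R=I$, direct multiplication by $S(K)^T$ verifies that

$$S(K)^{-T}=\begin{bmatrix}-R&\dfrac{RB^T}{2f}\\[2mm]\dfrac{BR}{2f}&D^{-T}-\dfrac{BRB^T}{4t}\end{bmatrix}. \tag{9}$$

We compare the signs in (9) with (2), using the identities

$$\nu R=I-KR=I-RK,\qquad \nu^2R=\nu I-K+KRK. \tag{10}$$

The rows and columns of $K$ have Euclidean norm $\sqrt{n-1}$, and those of $H$ have norm $\sqrt n$.

*1) The upper-left block.* We have $\|KRK\|_{\max}\le(n-1)/\nu<1$. Hence $-\nu^2R=K-\nu I-KRK$ has sign matrix $K-I$.

*2) The off-diagonal blocks.* By (10), $\nu HR=H-HRK$, and $\|HRK\|_{\max}\le n/\nu<1$. Hence $\operatorname{sign}\{HR\}=H$, so $\operatorname{sign}\{BR\}=B$. In the same way, $\nu RH^T=H^T-KRH^T$ gives $\operatorname{sign}\{RB^T\}=B^T$.

*3) The lower-right block.* By (7), this block multiplied by $4t$ is

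$$P\otimes F\otimes I_n+\frac1{n-1}E\otimes F\otimes C-(\mathbf 1_{2t}\mathbf 1_{2t}^T)\otimes HRH^T .$$

The sum of the first two terms has sign matrix $D$. Within each $n\times n$ block, its diagonal entries have magnitude $1$ and its other entries have magnitude $1/(n-1)$. Writing $h_u^T$ for row $u$ of $H$, it suffices to show that

$$|h_u^TRh_u|<1,\qquad |h_u^TRh_v|<\frac1{n-1}\quad(u\ne v).$$

The first inequality follows from $n/\nu<1$. For the second, (3) gives

$$\|Kh_v\|_2^2=\frac1n\|HKh_v\|_2^2\le\beta^2n^2$$

for every $v$. Since $h_u^Th_v=0$, identity (10) yields

$$|h_u^TRh_v|\le\frac{\beta n}{\nu^2}+\frac{\beta^2n^2}{\nu^3}\le\frac1n\Big(\frac\beta{f^2}+\frac{\beta^2}{f^3}\Big)<\frac1{n-1}.\qquad∎$$

### B. Proof of Lemma 6

Assume that $\mathcal A$ is nonempty, and let $x$ be uniformly distributed on it. We select coordinates one at a time. At each step, select any coordinate whose best affine prediction from the previously selected coordinates has mean square error greater than $\theta$. Stop when there is none.

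We claim that fewer than $k$ coordinates are selected. Otherwise, let $\Omega$ be the covariance matrix of the first $k$. Its determinant is the product of the successive prediction errors, so $\det\Omega>\theta^k$.

On the other hand, $\operatorname{tr}\Omega\le k$. The projection of $x$ onto these $k$ coordinates stays within squared distance $\Delta$ of an affine subspace of dimension at most $d$. Its total variance on a $(k-d)$-dimensional subspace orthogonal to that one is therefore at most $\Delta$. Hence the $k-d$ smallest eigenvalues of $\Omega$ sum to at most $\Delta$. Applying the arithmetic–geometric mean inequality to the two groups of eigenvalues gives

$$\det\Omega\le\Big(\frac kd\Big)^d\Big(\frac\Delta{k-d}\Big)^{k-d}\le\Big(\frac{e\Delta}{k-d}\Big)^{k-d}\le\theta^k,$$

a contradiction.

Now round the prediction of each unselected coordinate to a nearest integer. A wrong value requires a prediction error of at least $1/2$, which has probability at most $4\theta$. By Markov's inequality, at least half of the points of $\mathcal A$ have at most $8\theta a$ wrong values.

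Each such point is determined by its selected coordinates and a list of corrections, each consisting of a position and a value. There are at most $3^k$ choices for the former and $(3a+1)^{8\theta a}$ for the latter. ∎

### C. Proof of Theorem 2

*1) Lower bound.* Let $n$ be the largest integer such that $129n\le r$ and $n-1$ is a prime congruent to 3 modulo 4. By the prime number theorem for arithmetic progressions, $p_0=129n$ equals $(1-o(1))r$.

For each matrix $S_0$ of order $p_0$ supplied by Theorem 1, we have $S_0\oplus I_{p-p_0}\in\mathcal S_p$. When $r$ is large, $r\le L$, so Hadamard's inequality gives

$$\ln|\det S_0|\le\frac r2\ln r\le\frac L{\ln L}\,\ln L=L .$$

An equivalence between two padded matrices preserves the sets of rows and columns with more than one nonzero entry. It therefore restricts to an equivalence between their blocks of order $p_0$. Each class thus contains at most $(2^{p_0}p_0!)^2$ of our matrices, and

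$$\log_2N(p,L)\ge\frac{n(n-1)}4-O(r\log r)=\Big(\frac1{258^2}-o(1)\Big)r^2 .$$

*2) Reduction for the upper bound.* If $r=p$, the bound $|\mathcal S_p|\le3^{p^2}$ suffices. Assume from now on that $r=2L/\ln L$, and put $m=\lceil3L\rceil$.

Choose one representative of each class counted by $N(p,L)$. By Lemma 4, its core has order at most $2L/\ln2\le m$. Pad the core with an identity block to order $m$. The core can be recovered from the padded matrix, so different classes give different matrices. It is therefore enough to count the $S\in\mathcal S_m$ with $|\det S|\le e^L$.

Fix $0<\delta<1/4$, let $L$ be large in terms of $\delta$, and put

$$b=\lceil m^{2-\delta}\rceil,\qquad\sigma=m^{\delta-1/2}.$$

Assign to each such $S$ a matrix $A$ from Lemma 5. Then

$$\|A-Q\|_F^2\le3m^\delta,\qquad\|S^TA-I\|_F^2+\|AS^T-I\|_F^2\le3m^{1+\delta}. \tag{11}$$

*3) The matrix $A$ has few small singular values.* The singular values of $Q$ are at most one, and their product is at least $e^{-L}$. Hence at most $L/\ln(1/(2\sigma))$ of them are less than $2\sigma$.

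Mirsky's inequality [16] states that the decreasingly ordered singular values satisfy $\sum_i(s_i(A)-s_i(Q))^2\le\|A-Q\|_F^2$. By (11), at most $3m^\delta/\sigma^2=3m^{1-\delta}$ indices have both $s_i(Q)\ge2\sigma$ and $s_i(A)<\sigma$. The number of singular values of $A$ below $\sigma$ is therefore at most

$$\rho=\Big\lceil\frac L{\ln(1/(2\sigma))}+3m^{1-\delta}\Big\rceil=\frac{1+o(1)}{1-2\delta}\,r. \tag{12}$$

*4) Given $A$, the matrix $S$ is close to a subspace of dimension $\rho^2$.* Fix a singular value decomposition $A=U\Sigma V^T$, with singular values $s_1\ge\dots\ge s_m$, and put $Y=V^TS^TU$. By (11),

$$\|Y\Sigma-I\|_F^2+\|\Sigma Y-I\|_F^2\le3m^{1+\delta}.$$

Since $s_i\ge\sigma$ for $i\le m-\rho$, we have

$$|Y_{ij}-I_{ij}/s_j|\le\sigma^{-1}|(Y\Sigma-I)_{ij}|\qquad(j\le m-\rho),$$

$$|Y_{ij}|\le\sigma^{-1}|(\Sigma Y-I)_{ij}|\qquad(i\le m-\rho<j).$$

Thus $Y$ is within squared Frobenius distance $\Delta=3m^{1+\delta}/\sigma^2=3m^{2-\delta}$ of the affine space

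$$\{\operatorname{diag}(1/s_1,\dots,1/s_{m-\rho})\oplus X:\ X\in\mathbb R^{\rho\times\rho}\}.$$

The map $S\mapsto Y$ is a linear isometry that depends only on $A$. All matrices $S$ assigned to $A$ are therefore within squared distance $\Delta$ of one affine subspace of dimension $\rho^2$.

*5) Counting.* Apply Lemma 6 with

$$a=m^2,\qquad d=\rho^2,\qquad k=\lceil(1+\delta)d\rceil,\qquad\theta=m^{-\delta^2/4}.$$

By (12), $d$ has order $m^2/\ln^2m$, so $e\Delta/(k-d)\le m^{-\delta/2}$ for large $L$. We also have $k-d\ge\delta k/2$. These two inequalities imply (5).

Summing over the possible matrices $A$ gives

$$N(p,L)\le(2m^2)^b\cdot2\cdot3^k(3m^2+1)^{8\theta m^2}.$$

Both $b\log m$ and $\theta m^2\log m$ are $o(m^2/\ln^2m)=o(r^2)$. Therefore

$$\log_2N(p,L)\le\Big(\frac{1+\delta}{(1-2\delta)^2}\log_23+o(1)\Big)r^2,$$

with an error term independent of $p$. Since $\delta$ can be taken arbitrarily small, the theorem follows. ∎

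## REFERENCES

[1] S. Cruces, "Bounded component analysis of linear mixtures: A criterion of minimum convex perimeter," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[2] A. T. Erdogan, "A class of bounded component analysis algorithms for the separation of both independent and dependent sources," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[3] H. A. Inan, A. T. Erdogan, and S. Cruces, "Stationary point characterization for a class of BCA algorithms," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[4] A. Ferber, V. Jain, and Y. Zhao, "On the number of Hadamard matrices via anti-concentration," arXiv:1808.07222.

[5] W. P. Orrick, B. Solomon, R. Dowdeswell, and W. D. Smith, "New lower bounds for the maximal determinant problem," arXiv:math/0304410.

[6] A. Weber and M. Wojciechowski, "On the Pełczyński conjecture on Auerbach bases," arXiv:1608.00495.

[7] A. Maiti and D. Sain, "Auerbach bases of real $\ell_p^n$ spaces," arXiv:2302.00664.

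[8] R. P. Brent, J. H. Osborn, and W. D. Smith, "Lower bounds on maximal determinants of ±1 matrices via the probabilistic method," arXiv:1211.3248.

[9] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.*, vol. 289, 1985.

[10] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[11] A. M. Odlyzko, "On subspaces spanned by random selections of ±1 vectors," *J. Combin. Theory Ser. A*, vol. 47, 1988.

[12] R. E. A. C. Paley, "On orthogonal matrices," *J. Math. and Phys.*, vol. 12, 1933.

[13] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electron. Comput.*, vol. EC-14, 1965.

[14] J. Milnor, "On the Betti numbers of real varieties," *Proc. Amer. Math. Soc.*, vol. 15, 1964.

[15] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

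[16] L. Mirsky, "Symmetric gauge functions and unitarily invariant norms," *Quart. J. Math.*, vol. 11, 1960.
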